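# A SHORT PROOF OF SUPPORT RECOVERY FOR WEIGHTED MAXIMUM-CONTRAST SUBAGGING, WITH CORRECTED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Bradic's main theorem on weighted maximum-contrast subagging. It asserts that the method keeps every signal variable with probability tending to one, while the expected number of false positives tends to zero. The theorem cannot be proved as printed: we give examples that meet its hypotheses and violate each conclusion. We then prove both conclusions, for the same estimator, the same penalties and all attainable thresholds in the original range, after adding a lower bound on the signal and a lower bound on the number of noise variables. Neither addition can be dropped. The proof rests on two short lemmas, both proved here. It gives explicit finite sample bounds and exact support recovery.

## 1. Introduction

We work in the linear model

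$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2 I_n),\tag{1}$$

where $X\in\mathbb R^{n\times p}$, $\sigma>0$ is fixed, and the support $S$ of $\beta^*$ has size $1\le s<p$. When $n$ is too large for a single Lasso fit, one can fit small blocks of rows and combine the selected sets. Bradic [5] proposed to take unions over random reweightings of a block, intersect over the blocks of a partition, and vote over several partitions. Theorem 3 of [5], the main result there, claims that this recovers $S$ approximately without an irrepresentable condition on the blocks. Its proof passes through an exponential inequality for exchangeable weights, a prediction bound, two theorems comparing block fits with the full-data Lasso, and a stochastic optimization problem for the penalty. A revised statement appears in [6]. We know of no independent proof of either version.

The tools we use have a longer history. Bolasso [1] intersects Lasso supports. Bounding false positives through exchangeability and Markov's inequality is due to Meinshausen and Bühlmann [11]. Their approach was developed in [12], extended to many disjoint subsamples in [3], and used in [5]. Our Lemma 1 applies the cone and counting arguments of [4] to noise that is only bounded in Euclidean norm. Related deterministic bounds on error and sparsity appear in [9] and [8], and the bound on sparsity by the number of rows is classical [13]. Our Lemma 2, together with its semigroup proof, is a special case of Barthe, Cordero-Erausquin, Ledoux and Maurey [2, Section 4.2.2], who extended an inequality of Carlen, Lieb and Loss [7].

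This paper makes two contributions. First, we show that **Theorem 3 of [5] is false as stated**, so what we prove is a corrected theorem and not the printed one. Second, we give a short proof of the corrected theorem. The main simplification is that the weighted squared noise in any block is a convex combination of the $\varepsilon_i^2$. A single bound on $\max_i|\varepsilon_i|$ therefore controls all blocks and weights at once. In the scaling of [5], with $p$ at least a power of $n$, this crude bound loses only a constant factor. No concentration inequality for the weights and no comparison with the full-data Lasso is needed.

As for notation, $X_i$ is the $i$-th row of $X$, $X_I$ is the submatrix with rows in $I$, and $v_J$ is the restriction of a vector $v$ to $J$. We write $\|A\|$ for the operator norm, $\mathbf 1$ for the vector of ones, and $\beta_{\min}=\min_{j\in S}|\beta_j^*|$. Our $\lambda$ and $\zeta$ are the $\lambda_N$ and $\zeta_N$ of [5].

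Section 2 describes the estimator and the original claim. Section 3 presents the counterexamples, and Section 4 states the corrected result, Theorem 2. All proofs are in the Appendix.

## 2. Weighted Maximum-Contrast Subagging

Let $n=MN$ with $M\ge2$ and $N\asymp n^\gamma$ for a fixed $\gamma\in(0,1)$. The design is either deterministic, or has i.i.d. rows independent of $\varepsilon$. Draw $B\ge2$ uniformly random ordered partitions $(I_1^b,\dots,I_M^b)$ of $\{1,\dots,n\}$ into blocks of size $N$. For each block draw $K$ weight vectors from a common law. All these draws are independent of each other and of the data, and $K$ grows at most polynomially in $n$.

For a block $I$ and a weight vector $w$, the *sub-Lasso* minimizes

$$\frac1n\sum_{i\in I}w_i(Y_i-X_i\beta)^2+\lambda\|\beta\|_1=\|e-A(\beta-\beta^*)\|_2^2+\lambda\|\beta\|_1,\tag{2}$$

where $A=n^{-1/2}\operatorname{diag}(\sqrt w)X_I$ and $e=n^{-1/2}\operatorname{diag}(\sqrt w)\varepsilon_I$. The minimizer is treated as unique in [5]. If it is not, we choose uniformly at random among the supports of the sparsest minimizers.

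Let $U_m^b$ be the union of the $K$ supports obtained on $I_m^b$, and put

$$T^b=\bigcap_{m=1}^M U_m^b,\qquad V_j=\sum_{b=1}^B 1\{j\in T^b\},\qquad \pi_j^*=\frac{1+2V_j/\sqrt B}{2+2\sqrt B}.$$

The estimated support is $\hat S_\tau=\{j:\pi_j^*\ge\tau\}$. Two thresholds matter:

$$\tau_0=\frac{2+\sqrt B}{2+2\sqrt B},\qquad \tau_1=\frac{1+2\sqrt B}{2+2\sqrt B}.$$

Directly from the definition,

$$V_j=B\iff\pi_j^*=\tau_1,\qquad\qquad \pi_j^*>\tau_0\implies V_j>B/2.\tag{3}$$

**Condition 1.** The weights $w_1,\dots,w_N$ are positive and exchangeable, and they sum to $n$.

**Condition 2.** There are numbers $\zeta>0$, $\phi\in(0,\infty]$ and $\delta\ge0$ such that, with probability at least $1-\delta$, all $BMK$ matrices $A$ in (2) satisfy

$$\|A\|^2\le\phi,\qquad \|Av\|_2\ge\zeta\|v_S\|_2\quad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.\tag{4}$$

**Condition 3.** The indicators $1\{j\in U_1^1\}$, $j\in S^c$, are exchangeable.

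The restricted eigenvalue assumption of [5] is Condition 2 with $\delta=0$ and $\phi=\infty$, required for every set of size at most $s$ in place of $S$. Our positive results use only the set $S$. In our counterexamples (4) holds for all such sets.

In [5] the columns of $X$ have unit Euclidean norm. Theorem 3 of [5] assumes the three conditions above and, for a constant $c_2>1$, the entry bound

$$\max_{i,j}|X_{ij}|\le c_2\sqrt{N/(\log p\cdot E\|w\|_\infty)}.\tag{5}$$

It claims that there is a bounded $c>1$ such that, for

$$c^{-1}\sqrt{\log p/n}\le\lambda\le c\sqrt{\log p/n}\tag{6}$$

and all $\tau>\tau_0$,

$$P(S\subseteq\hat S_\tau)\to1\qquad\text{and}\qquad E|\hat S_\tau\setminus S|\to0.\tag{7}$$

## 3. Insufficiency of the Original Conditions

One correction is immediate. Since $\pi_j^*\le\tau_1$, the set $\hat S_\tau$ is empty for $\tau>\tau_1$. The next result shows that both parts of (7) can also fail for $\tau\in(\tau_0,\tau_1]$. We use the penalty $\sqrt{\log p/n}$, which lies in (6) for every $c$.

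**Theorem 1.** *Fix $B$ and $K$. Let all weights equal $n/N$, let $\lambda=\sqrt{\log p/n}$, and let $\tau\in(\tau_0,\tau_1]$.*

*For odd $p$ with $3\le p\le N^{1/3}$ and $S=\{1,\dots,p-1\}$, there is a deterministic design with unit columns that satisfies (5) and Conditions 1–3 with $\delta=0$ for large $n$, and has the following properties when $\beta_j^*=t$ for all $j\in S$.*

*(a) If $t=1$, then $P(\hat S_\tau=\emptyset)\to1$.*

*(b) If $t\ge2n\lambda$, however large, then $E|\hat S_\tau\setminus S|\to1$.*

*For $p=n$ and $s=1$, the design with independent, uniformly random entries $\pm n^{-1/2}$ satisfies (5) and Conditions 1–3 for large $n$, with $\zeta^2=1/(2n)$ and $\delta\to0$. For this design:*

*(c) If $\beta_{\min}\le\lambda/(8\zeta^2)$, then $P(\hat S_\tau=\emptyset)\to1$.*

**Remark 1.** Rescaling the columns to norm $\sqrt n$ does not rescue the claim. Take $p=n$, $\gamma>1/2$ and independent uniform entries $\pm1$. As in (c), the hypotheses hold with $\delta\to0$, now with $\zeta^2=1/2$. The laws of the data under $\beta^*=(1/n,0,\dots,0)$ and $\beta^*=(0,1/n,0,\dots,0)$ have Kullback–Leibler divergence at most $2/(n\sigma^2)$, so their total variation distance tends to zero. Yet (7) would force $P(1\in\hat S_\tau)$ to tend to one under the first law and to zero under the second.

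## 4. Theoretical Properties

The main result is a finite sample statement, valid for every penalty and every scaling of the columns. It does not use (5).

**Theorem 2.** *Assume Conditions 1 and 2, let $\lambda>0$, and set*

$$\nu^2=4\sigma^2\log n,\qquad q=\min\Big\{N,\ 8\phi\Big(\frac s{\zeta^2}+\frac{\nu^2}{\lambda^2}\Big)\Big\}.$$

*(i) If $\beta_{\min}>2\lambda\sqrt s/\zeta^2+\nu^2/\lambda$, then*

$$P\big(S\subseteq\hat S_\tau\text{ for all }\tau\le\tau_1\big)\ge1-\delta-1/n.$$

*(ii) If Condition 3 holds, $p-s\ge2Kq$ and $\delta+1/n\le1/4$, then*

$$E\max_{\tau>\tau_0}|\hat S_\tau\setminus S|\le3KN(3/4)^{M/2}.$$

Since $M\asymp n^{1-\gamma}$, the last bound tends to zero faster than any power of $n$, whatever the values of $p$ and $B$. In the scaling of [5], the terms containing $\nu$ can be absorbed into a constant.

**Corollary 1 (corrected form of [5, Theorem 3]).** *Let the columns of $X$ have unit norm, let Conditions 1–3 hold with $\delta\to0$, and let $p\ge n^\kappa$ for a fixed $\kappa>0$. Fix any $c>1$, let $\lambda$ satisfy (6), and put $C=2+8\sigma^2c^2/\kappa$. Suppose that*

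$$\beta_{\min}>C\lambda\sqrt s/\zeta^2,\tag{8}$$

$$p-s\ge2K\min\{N,\ 8Cs\phi/\zeta^2\}.\tag{9}$$

*Then (7) holds simultaneously for all $\tau\in(\tau_0,\tau_1]$. Moreover, with probability tending to one, $\hat S_\tau=S$ for all these $\tau$.*

Theorem 1(c) shows that (8) cannot be removed, and that for $s=1$ it is sharp up to the constant. Theorem 1(b), with $p\asymp N^{1/3}$ and $t$ large, shows that (9) cannot be removed either. The assumption $p\ge n^\kappa$ serves only to simplify the conditions of Theorem 2.

**Remark 2.** Condition (9) holds whenever $p-s\ge2KN$. For bounded $K$ and $s=o(p)$, it is therefore automatic in the regime $N\ll p$ that motivates [5] and is adopted in [6]. In that regime the false positive half of the original claim holds with no additional hypothesis.

## 5. Discussion

The proof separates the two kinds of error. A sufficiently strong signal variable survives because every sub-Lasso selects it. A noise variable is removed because each block omits it with probability at least $1/4$, and there are many blocks. Randomness of the weights plays no part in either step.

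The signal condition is demanding. With unit columns, $\zeta^2=O(1/n)$, so (8) requires coefficients of order at least $\sqrt{sn\log p}$. For $s=1$, Theorem 1(c) shows that this is a property of the estimator with the penalty (6). With columns of norm $\sqrt n$, Theorem 2 still applies, but the term $\nu^2/\lambda$ can dominate. We do not claim optimality in that scaling, nor for the factor $\sqrt s$. We also make no claim about the different explicit false positive bound stated in [6].

## Appendix: Detailed Proofs

Sections A and B contain the complete proof of Theorem 2. Sections C and D prove Corollary 1 and Theorem 1.

### A. Preliminary Lemmas

**Lemma 1.** *Let $A\in\mathbb R^{N\times p}$, and let $\hat\beta$ be a sparsest minimizer of the right-hand side of (2). Then $|\operatorname{supp}\hat\beta|\le N$. If also (4) holds and $\|e\|_2\le\nu$, then*

$$\|(\hat\beta-\beta^*)_S\|_2\le\frac{2\lambda\sqrt s}{\zeta^2}+\frac{\nu^2}\lambda,\qquad|\operatorname{supp}\hat\beta|\le8\phi\Big(\frac s{\zeta^2}+\frac{\nu^2}{\lambda^2}\Big).$$

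*Proof.* If the support had more than $N$ elements, it would carry a vector $h\ne0$ with $Ah=0$. Along $\hat\beta+th$ the objective is affine in $t$ until a coordinate reaches zero. It is minimal at $t=0$, so it is constant on that interval. A finite endpoint of the interval gives a sparser minimizer, a contradiction.

Put $\Delta=\hat\beta-\beta^*$ and $r=e-A\Delta$. Comparing the objective at $\hat\beta$ and at $\beta^*$ gives

$$\|r\|_2^2+\lambda\|\Delta_{S^c}\|_1\le\|e\|_2^2+\lambda\|\Delta_S\|_1.\tag{10}$$

If $2\lambda\|\Delta_S\|_1\le\nu^2$, then $\|\Delta_S\|_2\le\nu^2/(2\lambda)$ and $\|r\|_2^2\le3\nu^2/2$.

Otherwise (10) gives $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, so $z=\|A\Delta\|_2\ge\zeta\|\Delta_S\|_2>0$ by (4). Expanding $\|r\|_2^2$ in (10) yields $z^2\le2\nu z+\lambda\sqrt s\,z/\zeta$. Hence $z\le2\nu+\lambda\sqrt s/\zeta$, and

$$\|\Delta_S\|_2\le\frac{2\nu}\zeta+\frac{\lambda\sqrt s}{\zeta^2},\qquad\|r\|_2^2\le\nu^2+\frac{\lambda\sqrt s\,z}{\zeta}\le\Big(\nu+\frac{\lambda\sqrt s}\zeta\Big)^2.$$

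Since $2\nu/\zeta\le\nu^2/\lambda+\lambda/\zeta^2$, the error bound holds in both cases. In both cases we also have $\|r\|_2^2\le2\nu^2+2\lambda^2s/\zeta^2$. Stationarity gives $|(A^Tr)_j|=\lambda/2$ whenever $\hat\beta_j\ne0$. Therefore

$$\frac{\lambda^2}4|\operatorname{supp}\hat\beta|\le\|A^Tr\|_2^2\le\phi\,(2\nu^2+2\lambda^2s/\zeta^2).\qquad\square$$

For a deterministic design, fits on the blocks of a random partition are dependent, so their selection probabilities cannot simply be multiplied. The following inequality from [2, 7] replaces the product formula. It is not needed when the rows are i.i.d.

**Lemma 2.** *Let $\mathcal P=(I_1,\dots,I_M)$ be a uniformly random ordered partition of $\{1,\dots,n\}$ into blocks of size $N$. For every nonnegative function $f$ on the $N$-element subsets,*

$$E\prod_{m=1}^Mf(I_m)\le\big(Ef(I_1)^2\big)^{M/2}.$$

*Proof.* By continuity, assume $f>0$. With $\rho$ ranging over the transpositions of $\{1,\dots,n\}$, let $u_t$ solve

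$$\partial_tu_t(I)=\sum_\rho\big(u_t(\rho I)-u_t(I)\big),\qquad u_0=f^2.$$

This is the heat equation on a finite connected graph. Thus $u_t$ stays positive and converges to the constant $Ef(I_1)^2$. It suffices to show that the expectation of $F_t(\mathcal P)=\prod_mu_t(I_m)^{1/2}$ is nondecreasing in $t$.

For a given $\rho$, put $r_{\rho,m}=u_t(\rho I_m)/u_t(I_m)$. A transposition changes at most two blocks, so at most two of these ratios differ from one. The inequality $(a+b)/2\ge\sqrt{ab}$ then gives

$$\frac12\sum_m(r_{\rho,m}-1)\ge\prod_m r_{\rho,m}^{1/2}-1=\frac{F_t(\rho\mathcal P)}{F_t(\mathcal P)}-1.$$

Consequently,

$$\partial_tF_t(\mathcal P)=F_t(\mathcal P)\sum_\rho\frac12\sum_m(r_{\rho,m}-1)\ge\sum_\rho\big(F_t(\rho\mathcal P)-F_t(\mathcal P)\big).$$

The right-hand side has mean zero, because $\rho\mathcal P$ and $\mathcal P$ have the same law. $\square$

### B. Proof of Theorem 2

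Let $\Omega$ be the event that $\max_i|\varepsilon_i|\le\nu$ and that (4) holds for all fits. Since $P(|\varepsilon_i|>\nu)\le e^{-\nu^2/(2\sigma^2)}=n^{-2}$, we have $P(\Omega^c)\le\delta+1/n$. On $\Omega$, every block and weight vector satisfy

$$\|e\|_2^2=\sum_{i\in I}\frac{w_i}n\,\varepsilon_i^2\le\nu^2.$$

Thus all conclusions of Lemma 1 hold for every sub-Lasso on $\Omega$.

**B.1. Bounding False Negatives.** On $\Omega$, every sub-Lasso has $\|(\hat\beta-\beta^*)_S\|_2<\beta_{\min}$, so its support contains $S$. Hence $V_j=B$ for all $j\in S$, and (i) follows from (3).

**B.2. Bounding False Positives.** By Condition 3, the probability $\theta=P(j\in U_1^1)$ is the same for all $j\notin S$. Therefore $(p-s)\theta=E|U_1^1\setminus S|$. By Lemma 1, $|U_1^1|\le KN$ always, and $|U_1^1|\le Kq\le(p-s)/2$ on $\Omega$. It follows that

$$(p-s)\theta\le KN,\qquad\theta\le\tfrac12+P(\Omega^c)\le\tfrac34.\tag{11}$$

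Fix $j\notin S$ and $b$. If the rows are i.i.d., then $U_1^b,\dots,U_M^b$ are i.i.d., and $P(j\in T^b)=\theta^M\le\theta^{M/2}$. If the design is deterministic, these sets are independent given the partition, since they use disjoint noise coordinates and independent randomization. Put $f(I)=P(j\in U_1^b\mid I_1^b=I)$. Then $0\le f\le1$ and $Ef(I_1^b)=\theta$, so Lemma 2 again gives

$$P(j\in T^b)=E\prod_{m=1}^Mf(I_m^b)\le\theta^{M/2}.$$

By (3), Markov's inequality and (11),

$$E\max_{\tau>\tau_0}|\hat S_\tau\setminus S|\le\sum_{j\notin S}P(V_j>B/2)\le2(p-s)\theta^{M/2}\le2KN(3/4)^{M/2-1}.$$

This proves (ii). $\square$

### C. Proof of Corollary 1

Take $n$ so large that $\delta+1/n\le1/4$. Applying (4) to the coordinate vector of some $j\in S$ shows that

$$\zeta^2\le\frac1n\sum_{i\in I_1^1}w_iX_{ij}^2$$

with probability at least $1-\delta$. The right-hand side has mean $1/n$, because $Ew_i=n/N$, each row lies in the block with probability $N/n$, and the column has unit norm. Hence $(1-\delta)\zeta^2\le1/n$, and so $n\le2/\zeta^2$. By (6) and $\log p\ge\kappa\log n$,

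$$\frac{\nu^2}{\lambda^2}\le\frac{4\sigma^2c^2n}{\kappa}\le\frac{C-2}{\zeta^2}.$$

Thus (8) and (9) imply the hypotheses of parts (i) and (ii) of Theorem 2, which gives (7). The probability that $\hat S_\tau\ne S$ for some $\tau\in(\tau_0,\tau_1]$ is at most $\delta+1/n+3KN(3/4)^{M/2}\to0$. $\square$

### D. Proof of Theorem 1

**D.1. Designs with Small Entries.** Both designs below satisfy $|X_{ij}|\le L/\sqrt n$ with $L\le3$. With equal weights, Condition 1 holds and the right-hand side of (5) equals $c_2N/\sqrt{n\log p}$. So (5) holds for large $n$.

For a block $I$, put $G_I=(n/N)X_I^TX_I$ and $g_I=X_I^T\varepsilon_I/N$. Then $A^TA=G_I/n$, and the gradient of the quadratic part of (2) is

$$\frac2nG_I(\beta-\beta^*)-2g_I.\tag{12}$$

Given the design and the partitions, each coordinate of $g_I$ is centered Gaussian with variance at most $\sigma^2L^2/(nN)$. For fixed $\eta>0$, a union bound over the $BM$ sampled blocks gives

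$$P\Big(\max_I\|g_I\|_\infty>\eta\lambda\Big)\le BM\,p^{\,1-\eta^2N/(2\sigma^2L^2)}\to0.\tag{13}$$

The entries of $G_I$ are bounded by $L^2$. Suppose that $\|\beta^*\|_1\le n\lambda/(4L^2)$ and $\|g_I\|_\infty<\lambda/4$. Then (12) at $\beta=0$ has supremum norm less than $\lambda$, so zero is the unique minimizer by convexity. Together with (13), this shows that

$$\|\beta^*\|_1\le\frac{n\lambda}{4L^2}\quad\Longrightarrow\quad P(\hat S_\tau=\emptyset)\to1.\tag{14}$$

**D.2. Parts (a) and (b).** Let $z_1,\dots,z_p\in\mathbb R^n$ be the orthonormal vectors whose $i$-th coordinates are

$$n^{-1/2},\qquad\sqrt{2/n}\,\cos(2\pi ki/n),\qquad\sqrt{2/n}\,\sin(2\pi ki/n),\qquad1\le k\le(p-1)/2.$$

Borrowing the correlation pattern of an example of Zhao and Yu [14], take the columns of $X$ to be

$$x_j=z_j\quad(j<p),\qquad x_p=(2z_1+2z_2+z_p)/3.$$

They have unit norm, and we may take $L=3$. A nonzero trigonometric polynomial of degree at most $(p-1)/2$ has at most $p-1$ zeros in a period. Hence every $N\times p$ submatrix of $X$ has full column rank. There are finitely many such submatrices, so Condition 2 holds with $\delta=0$ and some $\zeta>0$, for all index sets. Condition 3 holds because there is only one noise variable.

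If $t=1$, then $\|\beta^*\|_1\le n^{1/3}=o(n\lambda)$, and (14) proves (a).

For (b), the matrix $\Sigma=X^TX$ is the identity except for the entries $\Sigma_{1p}=\Sigma_{p1}=\Sigma_{2p}=\Sigma_{p2}=2/3$. Its inverse is bounded in the maximum row sum norm, uniformly in $p$, and

$$\Sigma^{-1}\mathbf 1=h:=(3,3,1,\dots,1,-3)^T.$$

We use Hoeffding's inequality [10]: the average of $N$ draws, with or without replacement, from a population in $[-a,a]$ deviates from its mean by more than $u$ with probability at most $2e^{-Nu^2/(2a^2)}$. Each entry of $G_I$ is such an average with $a=9$, and $EG_I=\Sigma$. Take $u=N^{-2/5}$ and a union bound over entries and sampled blocks. With probability tending to one, every $G_I-\Sigma$ has row sum norm at most $pN^{-2/5}\le N^{-1/15}$. A Neumann series then gives $G_I^{-1}-\Sigma^{-1}\to0$ in that norm, uniformly over the blocks.

Combining this with (13), we obtain

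$$\beta^I:=\beta^*+\frac{n\lambda}2\,G_I^{-1}\Big(\frac{2g_I}\lambda-\mathbf 1\Big)=\beta^*-\frac{n\lambda}2\big(h+o_P(1)\big),$$

uniformly over coordinates and sampled blocks. When $t\ge2n\lambda$, all coordinates of all the vectors $\beta^I$ are positive with probability tending to one. The gradient (12) at $\beta^I$ equals $-\lambda\mathbf 1$, so on that event $\beta^I$ is the minimizer, which is unique by strict convexity. Every fit then selects the noise variable $p$. Thus $P(V_p=B)\to1$, and (b) follows from (3).

**D.3. Part (c).** Here $L=1$, and Condition 3 follows from the symmetry of the noise columns. Each $G_I$ has unit diagonal, and its other entries are averages of $N$ independent signs. By Hoeffding's inequality, all these off-diagonal entries are at most $1/32$ in absolute value, outside an event of probability at most $2BMp^2e^{-N/2048}\to0$. In that case, for every $j$ and every $v$ with $\|v\|_1\le4|v_j|$,

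$$n\|Av\|_2^2=v^TG_Iv\ge\|v\|_2^2-\|v\|_1^2/32\ge v_j^2/2.$$

This is Condition 2 with $\zeta^2=1/(2n)$. Finally $\lambda/(8\zeta^2)=n\lambda/4$, so (14) proves (c). $\square$

## References

[1] F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. In *Proceedings of the 25th International Conference on Machine Learning*, 2008.

[2] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *Int. Math. Res. Not.*, 2011. arXiv:0907.2858.

[3] A. Beinrucker, Ü. Dogan, and G. Blanchard. Extensions of stability selection using subsamples of observations and covariates. *Stat. Comput.*, 26, 2016. arXiv:1407.4916.

[4] P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Stat.*, 37(4):1705–1732, 2009.

[5] J. Bradic. Efficient support recovery via weighted maximum-contrast subagging. Preprint; an earlier version of [6].

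[6] J. Bradic. Randomized maximum-contrast selection: subagging for large-scale regression. *Electron. J. Stat.*, 10, 2016. arXiv:1306.3494.

[7] E. Carlen, E. H. Lieb, and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 13, 2006. arXiv:math/0508096.

[8] S. Foucart, E. Tadmor, and M. Zhong. On the sparsity of LASSO minimizers in sparse data recovery. arXiv:2004.04348, 2020.

[9] M. Grasmair, M. Haltmeier, and O. Scherzer. Sparse regularization with $\ell^q$ penalty term. *Inverse Problems*, 24, 2008. arXiv:0806.3222.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. Ser. B*, 72(4):417–473, 2010.

[12] R. D. Shah and R. J. Samworth. Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. Ser. B*, 75(1):55–80, 2013.

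[13] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.*, 7:1456–1490, 2013.

[14] P. Zhao and B. Yu. On model selection consistency of Lasso. *J. Mach. Learn. Res.*, 7:2541–2563, 2006.
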